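\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\tht}{\theta_\star}
\newcommand{\thnm}{\hat\theta_n^m}
\newcommand{\lan}{\bar\ell_n}
\newcommand{\topr}{\to_{\mathrm p}}
\newcommand{\tod}{\to_{\mathrm d}}

\title{A short proof of asymptotic normality of\\
Monte Carlo maximum likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miasojedow, Niemiro, Palczewski and Rejchel proved that the Monte Carlo maximum
likelihood estimator in a model with covariates is asymptotically normal when the
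observed and the simulated samples both grow. We give a short proof of their
theorem. It needs neither the Hessian of the Monte Carlo log-likelihood nor a
division into cases according to the two sample sizes.
\end{abstract}

\section{Introduction}

The likelihood of a statistical model cannot be maximized directly if it contains
a norming constant that is too expensive to compute. Markov random fields are the
standard example. Monte Carlo maximum likelihood (MCML) replaces the constant by an
importance sampling average and maximizes the resulting function.

The asymptotic theory of MCML for fixed data goes back to \cite{GT,G}. For missing
data models, the joint effect of the randomness of the data and of the simulations
is studied in \cite{CDMR,SG}. For models with intractable norming constants and
covariates, asymptotic normality is the main result of Miasojedow, Niemiro,
Palczewski and Rejchel \cite[Theorem 3.1]{MNPR}. Three of these authors later
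extended it to Markov chain simulations \cite{MNR}, and their argument is the
simplest earlier one that we know. Our aim is to give a simpler proof of the theorem
of \cite{MNPR}.

The model for a response $y\in\mY$, given a covariate $x\in\mX$, is
\[
p(y|x,\theta)=\frac{f(y|x,\theta)}{C(x,\theta)},\qquad
C(x,\theta)=\int f(y|x,\theta)\,dy,\qquad \theta\in\mathbb{R}^q.
\]
We observe i.i.d.\ pairs $(Y_1,X_1),\ldots,(Y_n,X_n)$ with a density $g$, which need
not agree with the model. The normalized log-likelihood is
\[
\lan(\theta)=\frac1n\sum_{i=1}^n\log p(Y_i|X_i,\theta),
\]
and the target $\tht$ is a maximizer of its expectation. Independently of the data,
we draw i.i.d.\ variables $Y^1,\ldots,Y^m$ from an instrumental density $h$ and
estimate $C(x,\theta)$ by
\[
C_m(x,\theta)=\frac1m\sum_{k=1}^m\frac{f(Y^k|x,\theta)}{h(Y^k)}.
\]
The MCML estimator $\thnm$ is a maximizer of the log-likelihood with $C_m$ in place
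of $C$, that is, of
\begin{equation}\label{mclik}
\bar\ell_n^m(\theta)=\lan(\theta)-\frac1n\sum_{i=1}^n\log Z_m(X_i,\theta),
\qquad\text{where } Z_m=\frac{C_m}{C}.
\end{equation}
Throughout, $\nabla$ and $\nabla^2$ act on $\theta$, and $|\cdot|$ is the Euclidean or
the operator norm. Limits are taken along an arbitrary sequence of pairs $(n,m)$
such that $N=\min(n,m)\to\infty$.

The theorem of \cite{MNPR} states that
\begin{equation}\label{clt}
\Sigma^{-1/2}D\,(\thnm-\tht)\tod\mN(0,I),\qquad
\text{where }\Sigma=\frac Vn+\frac Wm.
\end{equation}
Here $D$ and $V$ are the expected Hessian and the variance of the score, and $W$
measures the Monte Carlo error. They are defined in Section \ref{sec:cov}. The
normalization in \eqref{clt} has to be nondegenerate, in the sense that
\begin{equation}\label{nondeg}
|\Sigma^{-1/2}|=O(\sqrt N).
\end{equation}
If $V$ and $W$ are positive definite, this holds at all rates of growth of $n$ and
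$m$. Condition \eqref{nondeg} is not listed among the assumptions in \cite{MNPR}, but
the proof there relies on it. Indeed, suppose that $n/(n+m)\to a$. For $a=0$,
$0<a<1$ and $a=1$, condition \eqref{nondeg} says exactly that $V$, $V/a+W/(1-a)$ and
$W$, respectively, is invertible, and that proof uses the inverse square root of
this matrix. Thus \eqref{nondeg} excludes no case established in \cite{MNPR}. The
following toy example shows that it cannot be omitted.

\begin{exam}
Take $\mX=\mY=\{-1,1\}$ and $f(y|x,\theta)=e^{\theta xy}$. Let $h$ and the law of
$X$ be uniform, and let the model be correctly specified with $\tht>0$. Write
$t=\tanh\theta$, $t_\star=\tanh\tht$ and $u=m^{-1}\sum_k Y^k$. Then
$p(y|x,\theta)=(1+xyt)/2$ and $Z_m(x,\theta)=1+xut$. The definitions in Section
\ref{sec:cov} give $V=-D=1-t_\star^2$ and $W=0$, so $\Sigma>0$. The likelihood
equation for \eqref{mclik} is
\[
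\frac1n\sum_{i=1}^nX_iY_i=\frac1n\sum_{i=1}^n\frac{t+X_iu}{1+X_iut}
=t+(1-t^2)\,\frac{u\bar X_n-u^2t}{1-u^2t^2},
\]
where $\bar X_n=n^{-1}\sum_iX_i$. If $|u|<1$, the middle expression increases from
$-1$ to $1$ with $t$. Hence, with probability tending to one, the equation has a
unique root, and this root gives the maximizer. The left side equals
$t_\star+O_p(n^{-1/2})$, while $\bar X_n=O_p(n^{-1/2})$ and $mu^2\tod\chi^2_1$.
Therefore
\[
\thnm-\tht=(t_\star+o_p(1))\,u^2+O_p(n^{-1/2}).
\]
This verifies assumption 2 of Theorem \ref{main}. The other six assumptions are
immediate, as $\mX$ and $\mY$ are finite. Nevertheless, for $n=m^3$ we have
$\sqrt n\,(\thnm-\tht)\topr\infty$, so \eqref{clt} fails.
\end{exam}

The proofs in \cite{MNPR,MNR} have three parts. First, the Hessian of \eqref{mclik} is
shown to converge. In \cite{MNPR} this is done by a four-term estimate, which feeds
into a general theorem on M-estimators, and in \cite{MNR} by a reference to the proof
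of \cite[Lemma A.6]{SG}. Second, the gradient of \eqref{mclik} at $\tht$ is
linearized. This leaves two remainders, one caused by the denominator in
$\nabla Z_m/Z_m$ and the other by averaging over the covariates. Third, the limit
law is found in three cases, according to the value of $a$, and the cases are joined
by a subsequence argument.

Our observation is that the quotient $\nabla Z_m/Z_m$ does not have to be
differentiated. Its denominator can be discarded directly at the point $\thnm$. A
single inequality then replaces both the Hessian step and the treatment of the first
remainder. A computation with characteristic functions replaces the third part. The
inequality is presented in Section \ref{sec:nocov}, in the model without covariates,
and the theorem is proved in Section \ref{sec:cov}.

The remaining ingredients are not new. Decomposition \eqref{mclik} and the second
moment calculations behind \eqref{moments} come from \cite{MNPR}. Working with the
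ratio $Z_m$ and starting from the likelihood equation follows \cite{MNR}. Estimators
that use one simulated sample for all observations have also been studied in
econometrics, by means of U-statistics and U-processes \cite{Lee,AGHL}. We use only
calculus, Markov's and Jensen's inequalities, the law of large numbers (LLN) and the
central limit theorem (CLT) for i.i.d.\ vectors, Slutsky's lemma, and L\'evy's
continuity theorem \cite[Theorem 5.3]{K}. The last of these says that
$\xi_j\tod\xi$ if and only if the characteristic functions of $\xi_j$ converge
pointwise to that of $\xi$, and that the convergence is then uniform on bounded sets.

\section{Model without covariates}\label{sec:nocov}

If there are no covariates, the likelihood equation for \eqref{mclik} is
$\nabla\lan(\theta)=\nabla Z_m(\theta)/Z_m(\theta)$. For large $m$ the function $Z_m$
is close to the constant $1$. The following lemma then allows us to replace the
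right side by $\nabla Z_m(\tht)$, which is an average of i.i.d.\ vectors and does not
depend on $\theta$.

\begin{lem}\label{ratio}
Let $Z$ be a twice differentiable function on a ball $U$ centred at $\tht$. If
$|Z-1|\le\varepsilon$ and $|\nabla^2Z|\le\varepsilon$ on $U$, where
$\varepsilon\le1/2$, then for all $\theta\in U$
\[
\left|\frac{\nabla Z(\theta)}{Z(\theta)}-\nabla Z(\tht)\right|
\le2\varepsilon\,\bigl(|\theta-\tht|+|\nabla Z(\tht)|\bigr).
\]
\end{lem}

\begin{proof}
The difference on the left, multiplied by $Z(\theta)\ge1/2$, equals
\[
\bigl[\nabla Z(\theta)-\nabla Z(\tht)\bigr]+\bigl[1-Z(\theta)\bigr]\nabla Z(\tht).
\]
The first term has norm at most $\varepsilon|\theta-\tht|$ by the mean value
inequality, and the second at most $\varepsilon|\nabla Z(\tht)|$.
\end{proof}

The bound is linear in $|\nabla Z(\tht)|$, so it can be averaged over covariates.
For this reason the present model needs no separate limit theorem. It is the special
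case of the next section in which $\mX$ has one point.

\section{Model with covariates}\label{sec:cov}

We introduce the functions
\[
\phi(y|x)=\frac{\nabla p(y|x,\tht)}{h(y)},\qquad
\bar\phi(y)=\Ex_{X\sim g}\,\phi(y|X),
\]
and two independent averages
\[
S_n=\nabla\lan(\tht),\qquad T_m=\frac1m\sum_{k=1}^m\bar\phi(Y^k).
\]
By the quotient rule, $\phi$ is the same function as in \cite{MNPR}. The seven
assumptions below are those of \cite[Theorem 3.1]{MNPR}.

\begin{thm}\label{main}
Fix $\delta>0$, put $U=\{\theta:|\theta-\tht|\le\delta\}$ and assume that:
\begin{enumerate}
\item for all $x$ and $y$, the function $f(y|x,\cdot)$ is twice continuously
differentiable, and $C(x,\cdot)$ can be differentiated twice under the integral sign;
\item $\thnm-\tht=O_p(N^{-1/2})$;
\item the quantities
\begin{gather*}
V=\VAR_{(Y,X)\sim g}\nabla\log p(Y|X,\tht),\qquad
D=\Ex_{(Y,X)\sim g}\nabla^2\log p(Y|X,\tht),\\
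\tilde W=\Ex_{Y\sim h}\,\Ex_{X\sim g}\,|\phi(Y|X)|^2
\end{gather*}
are finite, and $D$ is negative definite;
\item $D(\theta)=\Ex_{(Y,X)\sim g}\nabla^2\log p(Y|X,\theta)$ tends to $D$ as
$\theta\to\tht$;
\item $\sup_{\theta\in U}|\nabla^2\lan(\theta)-D(\theta)|\topr0$;
\item
\begin{enumerate}
\item $\sup_{x\in\mX}|C_m(x,\tht)-C(x,\tht)|\topr0$,
\item $\sup_{x\in\mX}|\nabla C_m(x,\tht)-\nabla C(x,\tht)|\topr0$,
\item $\sup_{x\in\mX,\,\theta\in U}
|\nabla^2C_m(x,\theta)-\nabla^2C(x,\theta)|\topr0$;
\end{enumerate}
\item the functions $C$, $1/C$, $\nabla C$ and $\nabla^2C$ are bounded on
$\mX\times U$.
\end{enumerate}
Then $W=\VAR_{Y\sim h}\,\bar\phi(Y)$ is finite and
\begin{equation}\label{linear}
D(\thnm-\tht)=T_m-S_n+o_p(N^{-1/2}).
\end{equation}
Moreover, whenever the normalization is nondegenerate in the sense of
\eqref{nondeg},
\[
\left(\frac Vn+\frac Wm\right)^{-1/2}D\,(\thnm-\tht)\tod\mN(0,I),
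\qquad n,m\to\infty.
\]
\end{thm}

Expansion \eqref{linear} holds also for singular $V$ and $W$. We comment on the
assumptions after the proof.

\begin{proof}
Shift the parameter so that $\tht=0$, and write $\hat\theta$ for $\thnm$. By
assumption 6 and the mean value inequality, $C_m-C$ and its first two derivatives
tend to zero in probability, uniformly on $\mX\times U$. By assumption 7, $1/C$ and
its first two derivatives are bounded on this set. The product rule, applied to
$Z_m-1=(C_m-C)\cdot(1/C)$, gives
\begin{equation}\label{eps}
\varepsilon_m:=\sup_{\mX\times U}
\bigl(|Z_m-1|+|\nabla Z_m|+|\nabla^2Z_m|\bigr)\topr0.
\end{equation}

Put $G_m(x)=\nabla Z_m(x,0)=m^{-1}\sum_k\phi(Y^k|x)$. For $g$-almost every $x$ the
summands are square integrable by assumption 3, and centred by \eqref{eps} and the
LLN. Hence $\Ex|G_m(X_1)|^2=\tilde W/m$. Also, $\bar\phi(Y^1)$ is centred and
$\Ex|\bar\phi(Y^1)|^2\le\tilde W$, so $W$ is finite. Given the Monte Carlo sample, the
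vectors $G_m(X_i)$ are i.i.d.\ with mean $T_m$. Therefore
\begin{equation}\label{moments}
\Ex\,\frac1n\sum_{i=1}^n|G_m(X_i)|\le\sqrt{\frac{\tilde W}{m}},\qquad
\Ex\,\Bigl|\frac1n\sum_{i=1}^nG_m(X_i)-T_m\Bigr|^2\le\frac{\tilde W}{nm}.
\end{equation}

With probability tending to one, $\varepsilon_m\le1/2$ and $\hat\theta$ lies in the
interior of $U$. The gradient of \eqref{mclik} then vanishes at $\hat\theta$, that is,
\[
\nabla\lan(\hat\theta)
=\frac1n\sum_{i=1}^n\frac{\nabla Z_m(X_i,\hat\theta)}{Z_m(X_i,\hat\theta)}.
\]
Applying Lemma \ref{ratio} to each summand, we get
\[
\Bigl|\nabla\lan(\hat\theta)-\frac1n\sum_{i=1}^nG_m(X_i)\Bigr|
\le2\varepsilon_m\Bigl(|\hat\theta|+\frac1n\sum_{i=1}^n|G_m(X_i)|\Bigr).
\]
Thus $\nabla\lan(\hat\theta)=T_m+o_p(|\hat\theta|+m^{-1/2})$ by \eqref{eps} and
\eqref{moments}. On the other hand, the mean value inequality and assumptions 2, 4
and 5 give
\[
|\nabla\lan(\hat\theta)-S_n-D\hat\theta|
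\le|\hat\theta|\sup_{|\theta|\le|\hat\theta|}|\nabla^2\lan(\theta)-D|
=o_p(|\hat\theta|).
\]
Comparing the two expressions for $\nabla\lan(\hat\theta)$, we obtain
\begin{equation}\label{compare}
D\hat\theta=T_m-S_n+o_p(|\hat\theta|+m^{-1/2}),
\end{equation}
and \eqref{linear} follows from assumption 2.

Since $\hat\theta$ and $T_m$ tend to zero in probability, so does $S_n$, by
\eqref{compare}. By the LLN, the summands of $S_n$ are therefore centred. The CLT
gives $\sqrt n\,S_n\tod\mN(0,V)$ and $\sqrt m\,T_m\tod\mN(0,W)$, and the corresponding
characteristic functions converge uniformly on bounded sets. Fix $v\in\mathbb{R}^q$
and put $s=\Sigma^{-1/2}v$. By \eqref{nondeg}, both $s/\sqrt n$ and $s/\sqrt m$ are
bounded. As $S_n$ and $T_m$ are independent,
\[
\Ex\,e^{\mathrm{i}s^T(T_m-S_n)}
=\exp\Bigl(-\frac{s^TWs}{2m}\Bigr)\exp\Bigl(-\frac{s^TVs}{2n}\Bigr)+o(1)
=e^{-|v|^2/2}+o(1).
\]
Hence $\Sigma^{-1/2}(T_m-S_n)\tod\mN(0,I)$. By \eqref{nondeg}, the remainder in
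\eqref{linear} multiplied by $\Sigma^{-1/2}$ is $o_p(1)$, and Slutsky's lemma completes
the proof.
\end{proof}

We close with two comments on the assumptions. First, assumption 2 can be weakened
to consistency, as in \cite{MNR}. Only $\hat\theta\topr0$ was needed to obtain
\eqref{compare} and the limit laws of $S_n$ and $T_m$. Since $D$ is invertible, these
give $|\hat\theta|\le O_p(N^{-1/2})+o_p(1)|\hat\theta|$, which implies assumption 2.

Second, let $\mX$ consist of one point. Then 6(a) and 6(b) follow from the LLN for
importance sampling averages. Assumption 7 also holds automatically. Indeed, $C>0$
and $\nabla C$ are continuous on the compact set $U$, and $\nabla^2C$ is bounded there
by 6(c) and the continuity of $\nabla^2C_m$. The remaining assumptions, 1--5 and 6(c),
are those of \cite[Theorem 2.1]{MNPR}, so the theorem for the model without
covariates is proved as well.

\end{document}
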